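# Irrelevant Variables Turn Gradient Learning for Classification into Thin-Plate Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mukherjee and Wu (2006) select variables by fitting a classification function and its gradient to a pairwise Taylor loss with bandwidth $s$. We ask what this method estimates when $N$ irrelevant variables are present. For weak independent noise, and for spherical noise of any amplitude, we prove a phase transition at $Ns^4\asymp1$. Below the threshold, minimizers of the expected loss recover the classification function and its relevant derivatives. At the threshold they converge to an explicit thin-plate smoothing spline of that function, and above it to an affine function. The algorithm can then have misclassification error close to one on problems that kernel logistic regression solves. For spherical noise and a Gaussian kernel of fixed width, no value of the regularization parameter prevents the collapse. Evaluating the gradient at the other point of each pair removes the effect.

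**Keywords:** gradient learning, variable selection, thin-plate spline, phase transition, classification

## 1. Introduction

Gradient learning is a kernel method for data in which few of the measured variables matter. It fits a vector field to Taylor expansions between neighboring sample points, and reads the relevance of each variable from the corresponding component. Mukherjee and Zhou (2006) proposed it for regression, where the responses supply the function values in the expansion. Binary labels do not supply these values, so Mukherjee and Wu (2006) fitted the function and the field together.

One expects irrelevant variables to increase the amount of data that such a method needs. One does not expect them to change the answer obtained from unlimited data. We show that in the classification algorithm they do change it, and we compute the new answer.

Existing analyses give upper bounds at fixed dimension (Mukherjee and Wu, 2006; Ye and Xie, 2012; Kang and Shin, 2021) or on a fixed manifold (Mukherjee et al., 2010). The last of these papers notes that only the tangential part of the field need converge. To our knowledge, neither a threshold in the number of irrelevant variables nor a limit other than the true function has been identified.

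Noise is known to regularize in other settings. Perturbing existing inputs induces a Tikhonov penalty (Bishop, 1995), and appending noise features to minimum-norm least squares induces a ridge penalty (Kobak et al., 2020; see also Mentch and Zhou, 2022). The latter effect requires more features than observations. Ours occurs in the expected loss, and the induced penalty is on second derivatives.

### 1.1 Review of Gradient Learning for Classification

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from a distribution $\rho$ on $X\times\{\pm1\}$, where $X\subset\mathbb R^n$ is compact. To a pair $(g,\vec f):X\to\mathbb R^{1+n}$ associate the prediction
$$h(x,x')=g(x')+\vec f(x)\cdot(x-x').$$
Given a loss $\phi$, a Mercer kernel $K$ and the weight $w(x-x')=e^{-|x-x'|^2/2s^2}$, the algorithm of Mukherjee and Wu (2006) is
$$(g_{\mathbf z},\vec f_{\mathbf z})=\arg\min_{\mathcal H_K^{n+1}}\Big\{\frac1{m^2}\sum_{i,j=1}^m w(x_i-x_j)\,\phi\big(y_ih(x_i,x_j)\big)+\frac\lambda2\big(\|g\|_K^2+\|\vec f\|_K^2\big)\Big\}.\tag{1}$$
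Their analysis divides $w$ by $s^{n+2}$, so our $\lambda$ is $s^{n+2}$ times theirs.

Call the first term in (1) $\mathcal E_{\mathbf z}$. Its population version is
$$\mathcal E(g,\vec f)=\iint w(x-x')\,\phi(yh(x,x'))\,d\rho(x,y)\,d\rho_X(x').$$
We write $(g_\lambda,\vec f_\lambda)$ for the solution of (1) with $\mathcal E$ in place of $\mathcal E_{\mathbf z}$.

### 1.2 Appending Irrelevant Variables

Let $n=d+N$, and split $x=(v,\xi)$ and $\vec f=(\vec f^{\,v},\vec f^{\,\xi})$ accordingly. We assume the following throughout.

- The vector $v$ has a continuous positive density $p$ on a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior, and $\mathrm{Prob}(y=1|v)$ is continuous.
- The noise $\xi\in\mathbb R^N$ is independent of $(v,y)$.
- The loss $\phi\ge0$ is $C^2$, and $\phi''$ is positive and bounded. This covers the logistic and square losses.
- The function $\mathrm{err}_v(t)=E[\phi(yt)\,|\,v]$ has a minimizer $f_\phi(v)$, and this *classification function* belongs to $C^2(\Omega)$.

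**Definition 1** *The three noise models are as follows.*

*(W) Weak noise: $\xi=\sigma\zeta$, where the coordinates of $\zeta$ are independent copies of a fixed bounded variable with mean 0 and variance 1. Limits are taken with $N\sigma^2/s^2\to0$.*

*(S) Spherical noise: $\xi$ is uniform on the sphere of radius $\sigma\sqrt N$, for any $\sigma>0$.*

*(B) Binary noise: $\xi$ is uniform on $\{\pm\sigma\}^N$, for any $\sigma>0$.*

**Definition 2** *Let $\omega(v)=\mathrm{err}_v''(f_\phi(v))$ and $W=\omega p^2/\int p^2$. For $0\le\gamma<\infty$ set*
$$g_\gamma=\arg\min_{G\in H^2(\Omega)}\int_\Omega W\Big\{(G-f_\phi)^2+\frac\gamma2|\nabla^2G|^2\Big\}dv,\tag{2}$$
*where $|\nabla^2G|$ is the Frobenius norm of the Hessian. Let $g_\infty$ be the affine function that minimizes $\int W(G-f_\phi)^2$.*

Thus $g_0=f_\phi$, and $g_\gamma$ is a weighted thin-plate smoothing spline (Wahba, 1990). For the logistic loss, $\omega=\mathrm{Prob}(1|v)\,\mathrm{Prob}(-1|v)$.

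We write $\|\cdot\|_1$ for the $L^1_{\rho_X}$ norm, using Euclidean length for vectors, and we put $\bar s=\min\{s,1\}$. Unless stated otherwise, the constants $c,C>0$ depend only on $\phi$ and on the laws of $(v,y)$ and $\zeta^1$.

### 1.3 Overview

Section 2 exhibits a spurious solution that fits the labels through the noise coordinates. Section 3 gives the phase transition, the collapse for every $\lambda$, and the repair. Section 4 works out examples, and Sections 5 and 6 discuss the scope of the results. The general theorem is proved in Appendix A.

## 2. Symmetric Representation and a Spurious Solution

A standard stability argument (see Steinwart and Christmann, 2008) reduces (1) to its population version. Let $\kappa^2=\sup_xK(x,x)$ and $D=\operatorname{diam}X$.

**Proposition 3** *For the logistic loss,*
$$E_{\mathbf z}\|(g_{\mathbf z},\vec f_{\mathbf z})-(g_\lambda,\vec f_\lambda)\|_K^2\le\frac{24\kappa^2(1+D^2)}{\lambda^2m}.$$

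**Proof** By strong convexity, $\lambda$ times the distance is at most the norm of the gradient of the objective (1) at $(g_\lambda,\vec f_\lambda)$. This gradient equals $\nabla\mathcal E_{\mathbf z}-\nabla\mathcal E$. It is an average of $m^2$ terms $\Theta_{ij}$ of norm at most $2\kappa\sqrt{1+D^2}$, which are centered when $i\ne j$. The mean of $\langle\Theta_{ij},\Theta_{kl}\rangle$ vanishes when the four indices are distinct, and at most $6m^3$ quadruples remain. ■

Let $\pi=w\,(\rho_X\otimes\rho_X)/\bar w$, where $\bar w$ makes $\pi$ a probability measure. We write $\mathbb E$ for expectation under $\pi$. Under $\pi$ the pairs $(v,v')$ and $(\xi,\xi')$ are independent, and $\mathbb E_\xi$ integrates out the second. Put
$$\Psi(v,r)=\mathrm{err}_v(f_\phi(v)+r)-\mathrm{err}_v(f_\phi(v)),\qquad \mathcal Q(g,\vec f)=\mathbb E\,\Psi\big(v,h-f_\phi(v)\big).$$
The *excess error* $\mathcal Q$ differs from $\mathcal E/\bar w$ by a constant. Taylor's theorem and convexity give, uniformly in $v$,
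$$c\min\{r^2,|r|\}\le\Psi(v,r)\le Cr^2,\qquad \Psi(v,r)=\tfrac12\omega(v)r^2(1+o(1))\quad(r\to0).\tag{3}$$
In particular,
$$\mathbb E|h-f_\phi|\le C(\sqrt{\mathcal Q}+\mathcal Q).\tag{4}$$

In models (S) and (B) define
$$\tau=\frac{|\xi-\xi'|^2}{2N\sigma^2},\quad \mu=\mathbb E\tau,\quad \beta(\xi)=\frac{\xi}{N\sigma^2\mu},\quad T=\beta(\xi)\cdot(\xi-\xi')=\frac\tau\mu,\quad M=\frac1{\operatorname{Var}_\pi T}.$$
In model (W) set $M=N$. We call $M$ the *effective number* of irrelevant variables.

**Proposition 4** *In models (S) and (B), suppose that $K$ is unchanged when one orthogonal map is applied to both $\xi$ and $\xi'$. Then $(g_\lambda,\vec f_\lambda)$ has the form*
$$g=G(v),\qquad \vec f^{\,v}=A(v),\qquad \vec f^{\,\xi}=b(v)\beta(\xi).\tag{5}$$
*For such a pair, $h=G(v')+A(v)\cdot(v-v')+b(v)T$.*

**Proof** Let $O$ range over the orthogonal group in (S), and over the signed permutations in (B). Replacing a pair by $(g,\vec f^{\,v},O^T\vec f^{\,\xi})(v,O\xi)$ preserves both $\mathcal E$ and the penalty, so it fixes the unique minimizer. The group is transitive on the support of $\xi$, and the stabilizer of $\xi$ fixes only multiples of $\xi$. This gives (5). ■

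Now take $G=0$, $A=0$ and $b=f_\phi$. This *spurious pair* reports the zero function and assigns no importance to any relevant variable. Nevertheless $h-f_\phi=f_\phi\,(T-1)$, so
$$\mathcal Q\le C/M.\tag{6}$$
The true pair has Taylor residuals of order $s^2$, which cost order $s^4$. The two compete when $Ms^4\asymp1$. The next lemma shows that $M\asymp N$ for spherical noise, at every amplitude and bandwidth.

**Lemma 5** *Let $N\ge9$. In model (S),*
$$\frac{N-5}2\le M\le N+1,\qquad \frac{s^2}{s^2+3\sigma^2}\le\mu\le\frac{2s^2}{2s^2+\sigma^2}.$$
*In model (B), $M=Ne^{-2\sigma^2/s^2}$ and $\mu=1-\tanh(\sigma^2/s^2)$. In both models, if $M\ge1$, then $\mathbb E(T-1)^4\le C/M^2$ and $\mathbb E|T-1|\ge c/\sqrt M$.*

**Proof** In (S), the density of $\tau$ on $[0,2]$ is proportional to $e^{-\nu\tau}\psi^{(N-3)/2}$, where $\psi=\tau(2-\tau)$ and $\nu=N\sigma^2/s^2$. For a density $e^{-V}$ with $V''>0$, the variance is at most the mean of $1/V''$ (Brascamp and Lieb, 1976). Here $V''\ge(N-3)/(2\tau^2)$, which gives $M\ge(N-5)/2\ge2$.

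Integration by parts gives $\mathbb E[\psi k']=\mathbb E[k\,(\nu\psi-(N-1)(1-\tau))]$ for smooth $k$. Take $k=1$ and $k=\tau-\mu$, and use that $\psi$ is 2-Lipschitz:
$$\nu\,\mathbb E\psi=(N-1)(1-\mu),\qquad \mathbb E\psi\le(2\nu+N-1)\mu^2/M.$$
In particular $\mu\le1$. Since $\mathbb E\psi=\mu(2-\mu)-\mu^2/M$ lies between $\mu/2$ and $2\mu$, the first relation yields the bounds on $\mu$. Multiplying the second relation by $\mathbb E\psi$ gives
$$\mu^2(2-\mu)^2(1-1/M)^2\le(\mathbb E\psi)^2\le(N-1)(2-\mu^2)\mu^2/M.$$
As $2-\mu^2\le(2-\mu)^2$, we obtain $M\le N+1$. The fourth moment bound holds because log-concave densities have kurtosis bounded by an absolute constant (Lovász and Vempala, 2007).

In (B), $N\tau/2$ is binomial with parameters $N$ and $q=(1+e^{2\sigma^2/s^2})^{-1}$. This gives $M$ and $\mu$. Its kurtosis is at most $3+1/(Nq(1-q))\le3+4/M$.

In both models, Hölder's inequality gives the bound on $\mathbb E|T-1|$. ■

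## 3. Error Analysis

We begin with a special case that concerns the output of (1) on a finite sample.

**Theorem 6** *Let $\phi$ be the logistic loss, $f_\phi$ a polynomial, and $K(x,x')=e^{x\cdot x'}$. In model (W), let $N\to\infty$, $s\to0$ and $Ns^4\to\gamma\in[0,\infty]$. If $\lambda\le s^{d+4}\sigma^8$ and $\lambda^2m\to\infty$, then*
$$\|g_{\mathbf z}-g_\gamma\|_1+\|\vec f_{\mathbf z}^{\,v}-\nabla g_\gamma\|_1\to0\quad\text{in probability}.$$
*If moreover $\gamma>0$ and $f_\phi$ is not affine, there is a $c_\gamma>0$ such that the fraction of irrelevant coordinates $k$ with $\|f^k_{\mathbf z}\|_1\ge c_\gamma/(N\sigma)$ tends to one in probability.*

When $s$ and $\sigma$ are powers of $N$, a sample of polynomial size suffices. The theorem also covers the tuning prescribed for Lipschitz densities by Mukherjee and Wu (2006, Theorem 9). In our normalization that tuning is $\lambda=s^{n+4}$ and $m=s^{-3(n+4)}$. It qualifies whenever $s^N\le\sigma^8$, for instance when $\sigma=s/N$. Their theorem is not contradicted, since its constant depends on the distribution.

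The general result does not involve a kernel. A pair is *admissible* if it is bounded and measurable and, in models (S) and (B), has the form (5). Put
$$\delta=\min\{s^4,1/M\}.$$
Along a sequence of problems, admissible pairs are *near-minimizers* if $\mathcal Q\le\inf\mathcal Q+o(\delta)$, where the infimum is over admissible pairs.

**Theorem 7** *In any of the three models, let $M\to\infty$, $s\to0$ and $Ms^4\to\gamma\in[0,\infty]$. Then all near-minimizers satisfy*
$$\|g-g_\gamma\|_1+\|\vec f^{\,v}-\nabla g_\gamma\|_1\to0.\tag{7}$$
*In model (W), with a bar denoting the average over $\xi$, they also satisfy*
$$\Big\|\sigma\sqrt N\big(\vec f^{\,\xi}-\overline{\vec f^{\,\xi}}\,\big)-(f_\phi-g_\gamma)\frac{\zeta}{\sqrt N}\Big\|_1\to0.\tag{8}$$
*In model (S) with $\sigma$ fixed and $\gamma=0$, they satisfy $\|\vec f^{\,\xi}\|_1\to0$.*

Equation (8) says that the part of $f_\phi$ removed by smoothing reappears in the irrelevant components of the gradient.

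**Remark 8** *(a) If $\gamma>0$ and $f_\phi$ is not affine, then $\nabla g_\gamma\ne\nabla f_\phi$. This is clear for $\gamma=\infty$. For finite $\gamma$, equality would make $g_\gamma-f_\phi$ a constant, which must be zero by optimality. Varying (2) in the direction $f_\phi$ would then give $\nabla^2f_\phi=0$. So for every non-affine target, consistency in (7) holds exactly when $\gamma=0$.*

*(b) For the Gaussian kernel, $(g_\lambda,\vec f_\lambda)$ are near-minimizers in all three models if $\lambda\to0$ fast enough. Indeed, they are admissible by Proposition 4. For each fixed problem, $\mathcal H_K$ is dense in $L^2_{\rho_X}$ and $\mathcal Q$ is continuous in that norm, so $\mathcal Q(g_\lambda,\vec f_\lambda)\to\inf\mathcal Q$ as $\lambda\to0$.*

Theorem 7 is proved in the appendix. Here we derive the special case from it.

**Proof of Theorem 6.** Lemmas 14 and 15 give a functional $J$, minimized by $g_\gamma$, such that $\inf\mathcal Q/\delta\to J(g_\gamma)$. For each polynomial $G$ with $J(G)<\infty$ they also give a pair $P_G$ with $\mathcal Q(P_G)/\delta\to J(G)$. The components of $P_G$ are polynomials in $v$ of bounded degree and bounded coefficients, multiplied either by 1 or by a component of the cubic field $\beta$ in (12).

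The squared $\mathcal H_K$ norm of $\sum a_\alpha x^\alpha$ is at most $\sum\alpha!\,a_\alpha^2$. Since $N\sigma^2\le1$ eventually,
$$\|P_G\|_K^2\le C_G\Big(1+\frac{4N}{(N\sigma^2)^2}+\frac{N(2N+4)}{(N\sigma^2)^4}\Big)\le\frac{C_G'}{N^2\sigma^8}.$$
Also $\bar w\ge cs^d$. Therefore
$$\mathcal Q(g_\lambda,\vec f_\lambda)\le\mathcal Q(P_G)+\frac{\lambda}{2\bar w}\|P_G\|_K^2\le\mathcal Q(P_G)+O(s^4/N^2)=\delta J(G)+o(\delta).$$
Polynomials are dense in $H^2(\Omega)$, and $g_0$ and $g_\infty$ are themselves polynomials. Hence $(g_\lambda,\vec f_\lambda)$ are near-minimizers. Since $\kappa$ and $D$ stay bounded, Proposition 3 transfers (7) and (8) to $(g_{\mathbf z},\vec f_{\mathbf z})$, in probability.

By the Cauchy–Schwarz inequality, (8) implies
$$\frac1N\sum_{k=1}^N\Big\|N\sigma\big(f_{\mathbf z}^{d+k}-\overline{f_{\mathbf z}^{d+k}}\,\big)-(f_\phi-g_\gamma)\zeta^k\Big\|_1\to0.$$
The last claim follows from Markov's inequality, Remark 8(a), and the bound $\|f-\bar f\|_1\le2\|f\|_1$. ■

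In model (W) the spurious field is large, so a stronger penalty might suppress it. For noise of fixed amplitude this remedy fails, because above the threshold the spurious field also has a small penalty. The next bound is not asymptotic, and it allows large bandwidths such as the median pairwise distance.

**Theorem 9** *Fix $\sigma>0$, and take model (S), or model (B) with $s\ge\sigma$. Let $K(x,x')=e^{-|x-x'|^2/2}$. Assume that $f_\phi\in\mathcal H_{K_0}$, where $K_0$ is the same kernel on $\Omega$. If $N\ge9$ and $N\bar s^4\ge1$, then for every $\lambda>0$ there is an affine function $\ell(v)$ with*
$$\|g_\lambda-\ell\|_1+\|\vec f_\lambda-(\nabla\ell,0)\|_1\le\frac{C}{\sqrt{N\bar s^4}}.$$
*Here $C$ may depend on $\sigma$, but not on $N$, $s$ or $\lambda$.*

**Proof** Put $\varepsilon=(N\bar s^4)^{-1/2}$ and factor $K=K_0(v,v')K_1(\xi,\xi')$. The constant function is an eigenfunction of the integral operator of $K_1$, with some eigenvalue $e_0>0$. By symmetry each $\xi^k$ is also an eigenfunction. Its eigenvalue is $e_0(1-\mu_1)$, where $\mu_1$ is the value of $\mu$ at $s=1$.

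The squared RKHS norm of an eigenfunction is its squared $L^2$ norm divided by its eigenvalue. Hence the triple $(G,A,b)$ of Proposition 4 minimizes
$$\mathcal Q+\Lambda\big(\|G\|_{K_0}^2+\|A\|_{K_0}^2+\vartheta\|b\|_{K_0}^2\big),\qquad \Lambda=\frac\lambda{2\bar we_0},\quad \vartheta=\frac{|\beta|^2}{1-\mu_1}.$$
Since $|\beta|^2=1/(N\sigma^2\mu^2)$, Lemma 5 gives $|\beta|^2\le\vartheta\le C\varepsilon^2$ and $M\asymp N$. By comparison with the spurious pair and (6), the minimum is at most $C\varepsilon^2(\bar s^4+\Lambda)$.

If $\Lambda\ge\bar s^4$, then $\|G\|_{K_0}+\|A\|_{K_0}+|\beta|\,\|b\|_{K_0}\le C\varepsilon$, and we take $\ell=0$.

If $\Lambda<\bar s^4$, then $\mathcal Q\le C/N$, so (4) gives $\mathbb E|h-f_\phi|\le C/\sqrt N$. Averaging over the noise yields
$$\mathbb E\big|G(v')+A(v)\cdot(v-v')+b(v)-f_\phi(v)\big|\le C/\sqrt N.$$
Lemma 11 now provides $\ell$ with $\|G-\ell\|_1+\|A-\nabla\ell\|_1\le C\varepsilon$. The two bounds of order $N^{-1/2}$ also give $\mathbb E|b\,(T-1)|\le C/\sqrt N$. By Lemma 5, $\|b\|_1\le C$, and so $\|\vec f_\lambda^{\,\xi}\|_1=|\beta|\,\|b\|_1\le C\varepsilon$. ■

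The threshold in Theorem 9 is sharp in model (S). If $N\to\infty$ and $Ns^4\to0$, then Theorem 7 and Remark 8(b) show that a small enough $\lambda$ recovers $f_\phi$ and its full gradient.

The spurious pair works because $\vec f$ is evaluated at the point that carries the label. Consider instead the prediction $g(x')+\vec f(x')\cdot(x-x')$. This is the local likelihood form (Fan et al., 1995). Kang and Shin (2021) use it, and describe the regularizer as their difference from (1). An elementary argument shows that it behaves quite differently.

**Proposition 10** *Let $s\le1$, and let $\xi$ have any bounded law that is not supported on a hyperplane. With the modified prediction, the unpenalized population minimizer has $\vec f^{\,\xi}=0$, and its other components are those obtained with $N=0$. It satisfies $|g-f_\phi|+s|\vec f^{\,v}-\nabla f_\phi|\le Cs^2$.*

**Proof** The problem separates over $x'$ into strictly convex, coercive problems on $\mathbb R^{1+n}$. Given $x'$, the variables $\xi$ and $v$ are independent under $\pi$. By Jensen's inequality, replacing $(g,\vec f^{\,\xi})$ by $(g+\vec f^{\,\xi}\cdot\mathbb E[\xi-\xi'\,|\,\xi'],\,0)$ does not increase the objective. Uniqueness gives $\vec f^{\,\xi}=0$, and what remains is the problem with $N=0$.

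The tangent plane of $f_\phi$ at $v'$ has conditional excess error at most $Cs^4$. By (3), both it and the optimal affine function are within $Cs^2$ of $f_\phi$ in conditional mean absolute value. Apply (9) to their difference. ■

## 4. Examples

Both examples are in the setting of Theorem 6, with $s=N^{-1/5}$ and $\sigma=s/N$. Thus $\gamma=\infty$, and $m$ may be polynomial in $N$.

### 4.1 Misclassification Error Close to One

Fix $0<\epsilon<1$. Let $v$ be uniform on $[-1,1]$ and let $f_\phi(v)=(v/\epsilon)^{2k}-1$. By symmetry, $g_\infty$ is the constant $\int\omega f_\phi/\int\omega$, where $\omega=e^{f_\phi}/(1+e^{f_\phi})^2$.

As $k\to\infty$, dominated convergence gives
$$g_\infty\to-1,\qquad \mathrm{Prob}(y=1)\to1-\epsilon+\frac\epsilon{1+e},\qquad \text{Bayes error}\to\frac{\epsilon}{1+e}.$$
Fix a large $k$. The Bayes error is then below $\epsilon$, while Theorem 6 shows that
$$\mathrm{Prob}\{\operatorname{sgn}g_{\mathbf z}(x)\ne y\}\to\mathrm{Prob}(y=1)>1-\epsilon.$$

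Now run regularized logistic regression on the same sample, with the same kernel and regularization parameter $m^{-1/4}$. Since $\kappa$ and $\|f_\phi\|_K$ are bounded, the argument of Proposition 3 shows that its excess logistic risk tends to zero. Its misclassification error therefore tends to the Bayes error (Bartlett et al., 2006).

### 4.2 Reversal of the Variable Ranking

Let $v$ be uniform on $[-1,1]^2$. Take either the circular boundary $f_\phi=|v|^2-\frac12$ or the interaction $f_\phi=v^1v^2$. Both are invariant under $v\mapsto-v$, so $\nabla g_\infty=0$.

The $L^1$ norms of the two relevant components of $\vec f_{\mathbf z}$ therefore tend to zero. All but a vanishing fraction of the irrelevant components have norm at least $c/s$, which tends to infinity.

For a general target, the limit $\nabla g_\infty$ of the relevant components is a constant vector. Its covariation matrix has rank at most one, whatever the rank of the true matrix.

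## 5. Discussion

The following points concern the scope of the results and the questions that remain.

1. **Accuracy of the classification function.** Mukherjee and Wu (2006, Section 5) expected their classifier to be less accurate than regularized logistic regression. Section 4.1 shows that the gap can be nearly as large as possible. We do not claim that there is a gap for every distribution.

2. **Intrinsic dimension.** In model (W) the data lie within distance $o(s)$ of a flat $d$-dimensional manifold. With a small penalty, the limit is nevertheless governed by the ambient dimension. Results for data exactly on a manifold therefore do not pass automatically to data near one.

3. **Other noise laws.** Let the coordinates of $\xi$ be i.i.d., bounded and nonconstant, with $s$ fixed. Then $\xi\cdot(\xi-\xi')$, divided by its positive mean, has variance $O(1/N)$ under $\pi$. So a spurious pair again has $\mathcal Q=O(1/N)$. For any pair that does as well, Lemma 11 can be applied at each $(\xi,\xi')$. It shows that the $L^1$ distance from $g(\cdot,\xi')$ to the affine functions has $\pi$-mean $O(N^{-1/2})$. However, the noise marginal of $\pi$ may be nearly singular to the true noise law. We have not determined the limit under $\rho_X$ in this generality.

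4. **Small samples and wide kernels.** Theorem 9 concerns the infinite-sample estimator with a kernel of fixed width. It does not cover the successful nonlinear simulation of Mukherjee and Wu (2006), which uses 60 observations and a kernel width set from the pairwise distances.

5. **Mode of convergence.** Our limits are in $L^1$. Inconsistency in $L^2$ and in the RKHS norm follows, but we have not proved convergence to $g_\gamma$ in those norms.

## 6. Conclusion

Irrelevant variables allow the pairwise Taylor loss to predict a label through the gradient field, at a cost of order $1/M$. Predicting it through a curved function costs order $s^4$. Minimizing the loss divides the target between these two routes, and the share left to the function is a thin-plate spline with parameter $Ms^4/2$. Evaluating the function and the gradient at the same point closes the first route, and makes the population target independent of the irrelevant variables.

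## Appendix A. Proof of Theorem 7

Section A.1 bounds a pair in terms of its prediction $h$. Section A.2 computes $\inf\mathcal Q$ to first order. Section A.3 uses convexity to compare an arbitrary near-minimizer with an explicit one.

### A.1 Bounding a Pair by Its Prediction

By convexity, $\Omega\cap B(v,\bar s)$ contains a ball of radius $c\bar s$ for every $v\in\Omega$. Consequently, under $\pi$, the densities of $v$ and $v'$ are bounded above and below, and their joint density is at least $c\bar s^{-d}$ where $|v-v'|\le2\bar s$. Equivalence of norms on affine functions $\ell$ gives
$$|\ell(v)|+\bar s|\nabla\ell|\le C\bar s^{-d}\int_{\Omega\cap B(v,\bar s)}|\ell|.\tag{9}$$

**Lemma 11** *For integrable $G,A,b$ on $\Omega$, let $\eta=\mathbb E|G(v')+A(v)\cdot(v-v')+b(v)|$. There is an affine function $\ell$ such that*
$$\|G-\ell\|_1+\|A-\nabla\ell\|_1+\|b+\ell\|_1\le C\eta/\bar s^2.$$

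**Proof** We use a nonlocal Poincaré inequality of the type proved by Bourgain et al. (2001) and Ponce (2004):
$$\inf_{a\ \text{constant}}\|k-a\|_1\le CV(k),\qquad V(k)=\bar s^{-d-1}\iint_{u,v\in\Omega,\ |u-v|\le\bar s}|k(u)-k(v)|.\tag{10}$$
To check it, fix a smooth probability density $\psi$ compactly supported in the interior of $\Omega$. Put $\epsilon=\bar s/(1+\operatorname{diam}\Omega)$ and $k^*(v)=\int k((1-\epsilon)v+\epsilon u)\psi(u)\,du$. This averages $k$ over $\Omega\cap B(v,\bar s)$ against a kernel of size $O(\bar s^{-d})$. The $v$-gradient of the kernel has size $O(\bar s^{-d-1})$ and integral zero. Hence $\|k-k^*\|_1+\|\nabla k^*\|_1\le CV(k)$, and the classical Poincaré inequality for $k^*$ proves (10).

Now set
$$\ell_v(u)=A(v)\cdot(u-v)-b(v),\qquad \varrho(v)=\bar s^{-d}\int_{\Omega\cap B(v,2\bar s)}|G-\ell_v|,$$
so that $\int\varrho\le C\eta$. For $|u-v|\le\bar s$, applying (9) to $\ell_u-\ell_v$ gives
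$$|b(v)-b(u)+A(u)\cdot(v-u)|+\bar s|A(v)-A(u)|\le C(\varrho(u)+\varrho(v)).\tag{11}$$
Thus $V(A)\le C\eta/\bar s^2$.

The substitution $(G,A,b)\mapsto(G-\ell,A-\nabla\ell,b+\ell)$ changes neither $\eta$ nor $\varrho$. By (10), we can choose the slope of $\ell$ so that, after this substitution, $\|A\|_1\le C\eta/\bar s^2$. Then (11) gives $V(b)\le C\|A\|_1+C\eta/\bar s$. We can therefore choose the intercept so that $\|b\|_1\le C\eta/\bar s^2$. Finally, $\|G\|_1\le C(\eta+\|A\|_1+\|b\|_1)$. ■

From here on we work along the sequence in Theorem 7.

In model (W), $|\xi-\xi'|^2=o(s^2)$ uniformly. Replacing the law of $(\xi,\xi')$ under $\pi$ by that of two independent copies of $\xi$ therefore changes the mean of every nonnegative function by a uniform factor $1+o(1)$. We make this replacement. It does not affect which sequences are near-minimizers, because $\Psi\ge0$ and Lemma 14 will show that $\inf\mathcal Q=O(\delta)$. In this model define
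$$Z=\frac{|\zeta|^2}N-1,\qquad \beta(\xi)=\frac{(1-Z)\,\xi}{(1-\mathbb EZ^2)\,N\sigma^2},\qquad T=\beta(\xi)\cdot(\xi-\xi').\tag{12}$$

In all three models, an admissible pair satisfies
$$\mathbb E_\xi h=G(v')+A(v)\cdot(v-v')+b(v),$$
where $G$ and $A$ are the noise averages of $g$ and $\vec f^{\,v}$, and $b=\mathbb E_\xi[\vec f^{\,\xi}\cdot(\xi-\xi')]$. This notation agrees with (5).

**Lemma 12** *The following hold in all three models.*

*(i) $\mathbb ET=1$, $M\,\mathbb E(T-1)^2\to1$ and $\mathbb E(T-1)^4\le C/M^2$.*

*(ii) For an admissible pair with $\eta=\mathbb E|h|$,*
$$\|b\|_1+\|g-G\|_1\le C\sqrt M\,\eta,\qquad \|\vec f^{\,v}-A\|_1\le C\eta/s.$$
*In model (W), also $\sigma\|\vec f^{\,\xi}-\overline{\vec f^{\,\xi}}\|_1\le C\eta$.*

*(iii) There is a function $U(\xi,\xi')$ with $|U|\le CM^{3/4}$, $\mathbb EU\to1$ and $\mathbb EU^2\le(1+o(1))M$ such that, uniformly over admissible pairs,*
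$$\mathbb E\big|\mathbb E_\xi[Uh]-G(v')-A(v)\cdot(v-v')\big|\le o(1)\,\eta.$$

**Proof** *Models (S) and (B).* Part (i) follows from the definitions and Lemma 5. Part (ii) follows from $h-\mathbb E_\xi h=b\,(T-1)$ and Lemma 5.

For (iii), put
$$S=(T-1)\mathbf 1\{|T-1|\le M^{-1/4}\},\qquad U=1-\frac{S-\mathbb ES}{\mathbb ES^2}.$$
By (i), $\mathbb ES^2=(1+o(1))/M$, which gives the bounds on $U$. Moreover $\mathbb EU=1$. Since $\mathbb E[(S-\mathbb ES)T]=\mathbb ES^2$, we also have $\mathbb E[UT]=0$. The left side in (iii) is therefore zero.

*Model (W).* We have
$$(1-\mathbb EZ^2)\,T=1-Z^2-(1-Z)\,\zeta\cdot\zeta'/N.$$
Both $Z$ and $\zeta\cdot\zeta'/N$ are averages of independent, bounded, centered variables, so their $L^8$ norms are $O(N^{-1/2})$. Hence $\mathbb ET=1$, and $T-1=-\zeta\cdot\zeta'/N+O(1/N)$ in $L^4$. This proves (i).

Put $B=\sigma\vec f^{\,\xi}$ and $\tilde B=B-\bar B$. Decompose $h=\mathbb E_\xi h+h_1+h_2+h_3$, where
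$$\begin{aligned}h_1&=(\vec f^{\,v}-A)(x)\cdot(v-v')+B(x)\cdot\zeta-b(v),\\ h_2&=(g-G)(x')-\bar B(v)\cdot\zeta',\\ h_3&=-\tilde B(x)\cdot\zeta'.\end{aligned}$$
These are the two main effects and the interaction of $h$ in the independent variables $\zeta,\zeta'$. Each is a signed sum of at most four conditional expectations of $h$, so $\mathbb E|h_i|\le4\eta$.

Comparing second and fourth moments gives $\mathbb E|a\cdot\zeta'|\ge c|a|$ for every vector $a$. From $h_3$ we thus obtain $\|\tilde B\|_1\le C\eta$. Since $|\zeta|\le C\sqrt N$ and $b=\overline{\tilde B\cdot\zeta}$, it follows that
$$\|b\|_1+\|\tilde B\cdot\zeta\|_1\le C\sqrt N\eta.$$
The function $h_1$ is affine in $v'$, so (9) gives
$$s\|\vec f^{\,v}-A\|_1+\|B\cdot\zeta-b\|_1\le C\eta.$$
Hence $\|\bar B\cdot\zeta\|_1\le C\sqrt N\eta$. The bound on $h_2$ then gives $\|g-G\|_1\le C\sqrt N\eta$, which completes (ii).

For (iii), the function $U^*=1+\zeta\cdot\zeta'$ satisfies
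$$\mathbb E[U^*|\zeta]=\mathbb E[U^*|\zeta']=1,\qquad \mathbb E[U^*(\zeta-\zeta')\,|\,\zeta]=0.$$
Thus $\mathbb E_\xi[U^*h]=G(v')+A(v)\cdot(v-v')$.

Let $\mathcal B=\{|\zeta\cdot\zeta'|>N^{3/4}\}$. Set $U=1$ on $\mathcal B$ and $U=U^*$ elsewhere. By Hoeffding's inequality, $\mathcal B$ has conditional probability at most $2e^{-c\sqrt N}$ given either $\zeta$ or $\zeta'$. The stated bounds on $U$ follow.

Each of $\mathbb E_\xi h$, $h_1$ and $h_2$ depends on at most one of $\zeta,\zeta'$. So does the upper bound $C\sqrt N|\tilde B|$ for $|h_3|$. Since $|U-U^*|\le CN\mathbf 1_{\mathcal B}$,
$$\mathbb E|(U-U^*)h|\le CN^{3/2}e^{-c\sqrt N}\eta.$$
This proves (iii). ■

**Proposition 13** *Every admissible pair satisfies $\|g\|_1+\|\vec f^{\,v}\|_1\le C\delta^{-1/2}\,\mathbb E|h|$.*

**Proof** Apply Lemma 11 to $\mathbb E_\xi h$, and let $\eta=\mathbb E|h|$. By Lemma 12(ii), the resulting $\ell$ satisfies
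$$\|\ell\|_1\le\|b\|_1+C\eta/s^2\le C\delta^{-1/2}\eta.$$
Also $|\nabla\ell|\le C\|\ell\|_1$. This bounds $G$ and $A$, and Lemma 12(ii) bounds $g-G$ and $\vec f^{\,v}-A$. ■

### A.2 The Minimal Excess Error

Let $\alpha_0=\lim\delta M=\min\{\gamma,1\}$ and $\alpha_2=\lim\delta/s^4=\min\{1,1/\gamma\}$. Define
$$J(G)=\int_\Omega W\Big\{\frac{(G-f_\phi)^2}{2\alpha_0}+\frac{|\nabla^2G|^2}{4\alpha_2}\Big\},$$
with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. In all three regimes, $g_\gamma$ is the minimizer of $J$ over $H^2(\Omega)$.

Write $v'=v+st$, and let $\varphi$ be the standard normal density on $\mathbb R^d$. The density $q_s(v,t)$ of $(v,t)$ under $\pi$ is at most $C\varphi(t)$. It converges to $p(v)^2\varphi(t)/\int p^2$, locally uniformly on $\operatorname{int}\Omega\times\mathbb R^d$.

**Lemma 14** *Let $G\in C^2(\Omega)$ with $J(G)<\infty$. Let $P_G$ be the pair of the form (5) with $A=\nabla G$ and $b=f_\phi-G-\frac{s^2}2\Delta G$. Then $\mathcal Q(P_G)/\delta\to J(G)$.*

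**Proof** The residual is $h-f_\phi=r_1+r_2$, where
$$r_1=G(v+st)-G(v)-s\nabla G(v)\cdot t-\tfrac{s^2}2\Delta G(v),\qquad r_2=b(v)(T-1).$$
We have $|r_1|\le C_Gs^2(1+|t|^2)$ and $r_1/s^2\to\frac12(t^T\nabla^2G\,t-\Delta G)$. For a symmetric matrix $H$,
$$\int(t^THt-\operatorname{tr}H)^2\varphi(t)\,dt=2|H|^2.\tag{13}$$
Dominated convergence and Lemma 12(i) give
$$\frac{\mathbb E[\omega r_1^2]}{2s^4}\to\frac14\int W|\nabla^2G|^2,\qquad \frac M2\,\mathbb E[\omega r_2^2]\to\frac12\int W(f_\phi-G)^2,\qquad \mathbb E[\omega r_1r_2]=0.$$

If $\gamma=\infty$, then $G$ is affine and $r_1=0$. If $\gamma=0$, then $G=f_\phi$ and $b=O(s^2)$, so $r_2$ is $o(\sqrt\delta)$ in $L^4$. In every case, therefore,
$$\frac{\mathbb E[\omega(r_1+r_2)^2]}{2\delta}\to J(G),\qquad \mathbb E(r_1+r_2)^4=O(\delta^2).$$
By (3), for each $\epsilon>0$ we have $|\Psi(v,r)-\frac12\omega r^2|\le\epsilon r^2+C_\epsilon r^4$. The claim follows. ■

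For the matching lower bound we construct a function that is almost orthogonal to every prediction $h$. Moving two derivatives onto a test field is the usual device for nonlocal Hessian energies (Lellmann et al., 2015). The additional ingredient here is the factor $U$, which eliminates the noise part of the gradient.

**Lemma 15** *We have $\inf\mathcal Q/\delta\to J(g_\gamma)$.*

**Proof** Lemma 14 and the density of $C^2(\Omega)$ in $H^2(\Omega)$ give $\limsup(\inf\mathcal Q/\delta)\le J(g_\gamma)$. Let $L=\liminf(\inf\mathcal Q/\delta)$.

Fix a smooth field $\Phi$ of symmetric matrices with compact support in $\operatorname{int}\Omega$. Write $\mathcal D\Phi=\sum_{i,j}\partial_i\partial_j\Phi_{ij}$, and let a colon denote the Frobenius inner product. Fix an even function $\chi\in C_c^\infty(\mathbb R^d)$ with integral one, and define
$$R=\frac\delta{q_s(v,t)}\Big\{s^{-2}\,\Phi(v):\nabla^2\chi(t)-\mathcal D\Phi(v)\,\chi(t)\,U\Big\}.$$
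For small $s$, the density $q_s$ is bounded below on $\operatorname{supp}\Phi\times\operatorname{supp}\chi$. Hence $\|R\|_\infty=O(s^2+M^{-1/4})\to0$.

Consider any admissible pair with $\mathcal Q\le1$. By (4), $\mathbb E|h|\le C$. Affine functions of $t$ integrate to zero against $\nabla^2\chi$, and linear functions integrate to zero against $\chi$. Lemma 12(iii) therefore gives, uniformly over such pairs,
$$\frac{\mathbb E[Rh]}\delta=\iint G(v+st)\big\{s^{-2}\,\Phi(v):\nabla^2\chi(t)-\mathcal D\Phi(v)\chi(t)\big\}\,dv\,dt+o(1).$$
The integral is zero, as one sees by substituting $v=u-st$ and integrating by parts twice in $t$. Also $\mathbb E[Rf_\phi]=-\delta\,\mathbb EU\int f_\phi\mathcal D\Phi$. Consequently
$$\mathbb E[R\,(h-f_\phi)]=\delta\int f_\phi\,\mathcal D\Phi+o(\delta).\tag{14}$$

As $a\to0$, the maximizer of $r\mapsto ar-\Psi(v,r)$ tends to zero uniformly in $v$, by (3). Hence
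$$\Psi(v,r)\ge ar-(1+o(1))\frac{a^2}{2\omega(v)}\qquad\text{for all }r\in\mathbb R.$$
Take $a=R$ and $r=h-f_\phi$, and integrate. The cross term in $\mathbb E[R^2/\omega]$ is $O(\delta^2s^{-2})=o(\delta)$. Using (14) and $\mathbb EU^2\le(1+o(1))M$, we obtain
$$L\ge\int f_\phi\,\mathcal D\Phi-\iint\frac{\alpha_0(\mathcal D\Phi)^2\chi^2+\alpha_2(\Phi:\nabla^2\chi)^2}{2W(v)\varphi(t)}\,dv\,dt.$$
Let $\chi$ tend to $\varphi$ through normalized smooth cutoffs. By (13),
$$L\ge\int f_\phi\,\mathcal D\Phi-\frac12\int\frac{\alpha_0(\mathcal D\Phi)^2+2\alpha_2|\Phi|^2}{W}.$$

This inequality holds for every real multiple of $\Phi$. It follows that
$$\big(\sqrt{\alpha_0}\,\mathcal D\Phi,\ \sqrt{2\alpha_2}\,\Phi\big)\longmapsto\int f_\phi\,\mathcal D\Phi$$
is a well-defined linear functional of norm at most $\sqrt{2L}$ on a subspace of $L^2(dv/W)$. By the Riesz representation theorem, there are a function $k$ and a symmetric matrix field $H$ such that $\int W(k^2+|H|^2)\le2L$ and
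$$\int f_\phi\,\mathcal D\Phi=\int\big(\sqrt{\alpha_0}\,k\,\mathcal D\Phi+\sqrt{2\alpha_2}\,H:\Phi\big)\qquad\text{for all }\Phi.$$
Thus $G^*=f_\phi-\sqrt{\alpha_0}\,k$ has distributional Hessian $\sqrt{2\alpha_2}\,H$. On a bounded convex domain, an $L^2$ function with an $L^2$ Hessian belongs to $H^2$. We conclude that $J(g_\gamma)\le J(G^*)\le L$. ■

### A.3 Proof of Theorem 7

By Lemmas 14 and 15 and a diagonal argument, there are $C^2$ functions $G^\circ\to g_\gamma$ in $H^2(\Omega)$ such that the pairs $P_{G^\circ}$ are near-minimizers. For $\gamma\in\{0,\infty\}$ we take $G^\circ=g_\gamma$. Let $r^\circ$ be the residual of $P_{G^\circ}$, and let $b^\circ$ be its coefficient in (5). Then $b^\circ\to f_\phi-g_\gamma$ in $L^2$.

Let $r$ be the residual of any other near-minimizer. The average of the two pairs is admissible, so
$$\mathbb E\Big[\Psi(v,r)+\Psi(v,r^\circ)-2\Psi\Big(v,\frac{r+r^\circ}2\Big)\Big]=o(\delta).$$
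The integrand is nonnegative, and it is at least $c(r-r^\circ)^2$ where $|r|,|r^\circ|\le1$. Elsewhere, (3) gives $|r-r^\circ|\le C(\Psi(v,r)+\Psi(v,r^\circ))$, whose mean is $O(\delta)$. Therefore
$$\mathbb E|r-r^\circ|=o(\sqrt\delta).$$
Now $r-r^\circ$ is the prediction associated with the difference of the two pairs. Applying Proposition 13 to this difference proves (7).

In model (W), apply Lemma 12(ii) to the same difference. It gives
$$\sigma\sqrt N\,\big\|\vec f^{\,\xi}-\overline{\vec f^{\,\xi}}-b^\circ(\beta-\bar\beta)\big\|_1=o(\sqrt{N\delta})=o(1).$$
By (12), $\|\sigma\sqrt N\beta-\zeta/\sqrt N\|_1\to0$. Since $\zeta$ is centered, the same holds with $\beta-\bar\beta$ in place of $\beta$. This proves (8).

Finally, take model (S) with $\sigma$ fixed and $\gamma=0$. Lemma 12(ii) gives $\|b-b^\circ\|_1=o(\sqrt N s^2)$, and $b^\circ=O(s^2)$. By Lemma 5, $|\beta|=O(N^{-1/2}s^{-2})$. Hence $\|\vec f^{\,\xi}\|_1=|\beta|\,\|b\|_1\to0$. ■
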